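# Noncomputability of matching priors on compact spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A prior is matching when its $1-\alpha$ credible regions are also $1-\alpha$ confidence sets. Duanmu, Roy and Smith proved that matching priors exist on compact parameter spaces when the regions vary continuously, and asked which families of regions allow them to be computed exactly. We study families on a cube that are continuous functions of the posterior, with a computable modulus of continuity in the parameter. For every such family, either a single point mass is matching in all models with positive likelihood, or there is a computable model in which matching priors exist but none is computable. This model has a countable sample space and bounded log density. For the perturbed credible balls of Duanmu, Roy and Smith, over an explicit range of computable tuning parameters, one binary observation with a smooth success probability suffices. Over the same range, we give a model on two intervals in which their fixed-point iteration, started from the uniform prior on any fine grid, stays a fixed distance from nominal coverage.

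## 1. Introduction

A set estimator with both a prescribed posterior probability and the same frequentist coverage can be reported to Bayesians and frequentists alike. Priors that produce such estimators are called matching priors. Most of the literature, beginning with Welch and Peers (1963) and surveyed by Datta and Mukerjee (2004), obtains them from symmetry or asymptotic expansions.

Three other lines of work bear on this article. The first establishes exact matching by fixed-point arguments. Müller and Norets (2016) treated finite parameter spaces. Duanmu, Roy and Smith (2020), hereafter DRS, treated compact ones and designed perturbed credible balls that satisfy their continuity condition. DRS pose the problem of finding interesting families whose matching priors can be written down or computed exactly. They also ask how generally a natural iteration, which performs well for Bernoulli data, will succeed.

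The second line concerns existence theorems that have no computable witness. Examples include the extreme value theorem (Specker, 1959), Brouwer's theorem (Orevkov, 1963; Baigger, 1985) and the existence of competitive equilibria (Richter and Wong, 1999). These results do not settle the matter here. Their counterexamples choose the relevant function freely, whereas we are handed a method of forming credible regions and may choose only the model. In Bayesian statistics, Ackerman, Freer and Roy (2019) showed that conditioning can be noncomputable. In our models, conditioning is computable.

The third line builds games and logical gates inside equilibrium problems (Codenotti et al., 2006; Chen, Paparas and Yannakakis, 2013). We borrow the idea of a gate that copies a bit. Our gate uses only continuity and the requirement that a region have posterior probability $1-\alpha$. It lets a weaker signal control a stronger one, so infinitely many gates can be chained in one model.

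The main result, Theorem 1, shows that the obstruction to exact computation is shared by every nontrivial continuous posterior-based family with an effective modulus. Theorem 2 shows that this lower bound is sharp for computable families. Theorems 3 and 4 concern the particular regions and iteration of DRS. We know of no earlier noncomputability result for matching priors.

## 2. Methodological consequences

The work of DRS suggests a strategy: when standard regions are too discontinuous for an existence proof, replace them by continuous ones. One might hope that a careful replacement would also make the prior computable. Theorem 1 rules this out as a general method. The only possible exceptions are families for which a prior that ignores the data is already matching.

The result also separates two meanings of approximation. A prior with nearly correct coverage can always be computed, given a computable family and model. A prior near an exactly matching one cannot. Thus a small numerical coverage error gives no computable bound, valid across models, on the distance to a matching prior.

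## 3. Credible regions and computability

### 3.1. Models and rules

Unless stated otherwise, $\Theta=[0,1]^d$ with the maximum norm $|\cdot|$. The space $\mathcal M(\Theta)$ of probability measures carries the Wasserstein metric $W$ and is compact.

A *model* consists of a countable discrete sample space $X$ and probabilities $p(\theta,x)>0$ that are continuous in $\theta$. It has *bounded log density* if $\log\{p(\theta,x)/\nu(x)\}$ is bounded for some finite measure $\nu$. Write $P^x_\pi$ for the posterior under the prior $\pi$.

**Definition 1.** Fix $\alpha\in(0,1)$. A *rule* is a jointly continuous function $\varphi:\Theta\times\mathcal M(\Theta)\to[0,1]$ such that $f=\varphi-\alpha$ satisfies
$$\int f(\theta,\mu)\,\mu(d\theta)=0\qquad\text{for all }\mu. \tag{1}$$
The rule is *trivial* if there is an $a\in\Theta$ with $f(\theta,\delta_a)\le0$ for all $\theta$.

After observing $x$, the associated randomized credible region excludes $\theta$ with probability $\varphi(\theta,P^x_\pi)$. Its excess non-coverage is
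$$z_\pi(\theta)=\sum_x p(\theta,x)\,f(\theta,P^x_\pi).$$
The prior $\pi$ is *matching* if $z_\pi\le0$ everywhere. For a trivial rule, $\delta_a$ is matching in every model.

Theorem 1 of DRS states that a matching prior exists if $\Theta$ is compact and, for each $\theta$, the rejection probability is jointly continuous in the observation and the prior. Hence every rule has a matching prior in every model considered here.

The function $z_\pi$ is continuous, because its series converges uniformly by Dini's theorem. By (1), $\int z_\pi\,d\pi=0$. Therefore
$$\text{if $\pi$ is matching, then $z_\pi=0$ on the support of $\pi$.} \tag{2}$$

### 3.2. Computability

We use the standard notions of computable analysis (Weihrauch, 2000). A model or rule is computable if the function $p$ or $\varphi$ is. An oracle *computes* a prior if, using the oracle, a program can approximate the prior to any requested Wasserstein accuracy by finitely supported rational measures.

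A rule has an *effective modulus* if, given a rational $\varepsilon>0$, one can compute a rational $r>0$ with
$$\omega_\Theta(r):=\sup_\mu\ \sup_{|\theta-\theta'|\le r}|f(\theta,\mu)-f(\theta',\mu)|\le\varepsilon.$$
This holds for computable rules and for rules that are uniformly Lipschitz in $\theta$.

For $v=\pm1$, let $E_v$ be the set of $e\ge0$ such that program $e$ halts on input $e$ with output $(1+v)/2$. A *separator* is a set that contains $E_{+1}$ and is disjoint from $E_{-1}$. An oracle that computes a separator is said to have *PA degree*.

We use two classical facts (Jockusch and Soare, 1972; Soare, 2016). No separator is computable. An oracle of PA degree computes a member of every nonempty effectively closed subset of $\{0,1\}^{\mathbb N}$, and hence of any computable product of finite sets.

## 4. Generic result: Noncomputability under continuity

**Theorem 1.** *Let $\varphi$ be a nontrivial rule on $[0,1]^d$ with an effective modulus. There are a constant $c>0$ and a computable model with bounded log density such that, for every matching prior $\pi$:*

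1. *Every oracle that computes $\pi$ has PA degree. In particular, $\pi$ is not computable.*
2. *Every oracle that computes a function within uniform distance $c$ of $(\theta,x)\mapsto\varphi(\theta,P^x_\pi)$ has PA degree.*

*There is also a uniformly computable sequence of models with bounded log density for which no algorithm, given $e$, always returns a finitely supported rational prior within distance $c$ of a matching prior for the $e$th model.*

Part 2 shows that one cannot avoid the difficulty by reporting the regions without the prior. Simulation does not help either. A distribution with an exact sampler is computable, and in these models any one posterior computably determines the prior.

The lower bound cannot be raised.

**Theorem 2.** *Suppose that the rule and the model are computable. Given a rational $\varepsilon>0$, one can compute a prior with coverage at least $1-\alpha-\varepsilon$ at every $\theta$. Moreover, every oracle of PA degree computes a matching prior.*

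Thus, for each nontrivial computable rule, an oracle computes matching priors for all computable models if and only if it has PA degree.

## 5. Application to perturbed credible balls

We recall the regions of DRS in our notation. Let $\operatorname{clip}(y)=\min\{1,\max\{0,y\}\}$. Fix a slope $\beta>0$ and a probability density $h$ that is continuous on its support $[\delta\eta,\delta]$, where $0<\eta<1$ and $0<\delta<\alpha$. For $\mu$ with mean $M$, let $\varrho_t$ be the least number satisfying
$$\int\operatorname{clip}(\beta\|\theta-M\|_2-\varrho_t)\,\mu(d\theta)=\alpha-t.$$
The *perturbed credible ball* has rejection probability
$$\varphi(\theta,\mu)=\min\Big\{1,\ R+\int\operatorname{clip}(\beta\|\theta-M\|_2-\varrho_t)\,h(t)\,dt\Big\}, \tag{3}$$
where $R\ge0$ is determined by (1).

DRS show that (3) is continuous, and $\beta$-Lipschitz in $\theta$. It is nontrivial, since $\varphi(\theta,\delta_a)>\alpha$ for $\theta\ne a$. Theorem 1 therefore applies for all values of the tuning parameters.

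The model in Theorem 1 has infinitely many outcomes, and its densities are not uniformly Lipschitz. For perturbed balls, both features can be removed. Put $\bar t=\int t\,h(t)\,dt$, and consider the range
$$\alpha\le1/5,\qquad \delta\le\alpha/4,\qquad \beta\ge15. \tag{4}$$

**Theorem 3.** *Assume (4), with $\alpha$, $\beta$ and $\bar t$ computable. There is a computable $C^\infty$ function $u:[0,1]\to[1/3,2/3]$ such that, for one Bernoulli observation with success probability $u(\theta)$, every oracle that computes a matching prior for (3) has PA degree.*

This model has a Lipschitz density bounded away from zero, as required by Theorem 2 of DRS.

## 6. Construction

We now describe the model for Theorem 1. By (2), a matching prior is supported where coverage is worst. We introduce oscillating functions $s_1,s_2,\dots$ of $\theta$. When a local prior average of $s_{2n}$ has a definite sign, coverage will be worst where $s_n$ has that sign. A sign imposed far along the chain $n,2n,4n,\dots$ is then copied back to its start. We impose a sign when a program halts.

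### 6.1. Cells and probes

Let $\omega(r)$ be the largest change in $f$ when each argument moves by at most $r$. Then $\omega(r)\to0$ as $r\to0$. All constants chosen below are positive rationals.

By nontriviality and compactness, there is an $A<1$ with $\max_b f(b,\delta_a)>2A$ for all $a$. Choose $\rho<1$ with $\omega(2\rho)\le A$. Take a computable Lipschitz partition of unity $w_1,\dots,w_K$, with $w_i$ supported within distance $\rho$ of a point $a_i$. Choose distinct rational interior points $b_i$ with $f(b_i,\delta_{a_i})>2A$. Then
$$f(b_i,\mu)>A\qquad\text{whenever }W(\mu,\delta_{a_i})\le2\rho. \tag{5}$$

Choose $\sigma(i)$ with $w_{\sigma(i)}(b_i)\ge1/K$. By (5),
$$A_i:=f(b_{\sigma(i)},\delta_{b_i})>A.$$
Since $f(b,\delta_b)=0$, we have $\sigma(i)\ne i$. Let $C$ be the set of indices that lie on cycles of $\sigma$.

Set
$$\gamma=\frac A4,\qquad \lambda=\frac\gamma{48},\qquad c_0=\frac{\gamma\rho}{16K},\qquad \overline m=c_0^K,\qquad \underline m=\frac{\overline m^{\,2}}{4K},\qquad \tau=\frac{A\underline m}{256}.$$
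Choose $\kappa<1$ with $\omega(5\kappa/\underline m)\le\tau$, and put $\Delta=\kappa A\underline m/4$. Next choose $\ell,\zeta\le\kappa$ with
$$\zeta\le\frac{\rho\underline m}{4K},\qquad \omega(2\ell)+\frac{2\zeta}{\underline m}\le\frac\Delta2. \tag{6}$$

The *probe* $B_i$ is the closed ball of radius $\ell$ about $b_i$. Decrease $\ell$ until $w_{\sigma(i)}\ge1/(2K)$ on $B_i$, and the balls of radius $2\ell$ about the $b_i$ are disjoint and contained in $\Theta$. Let $\chi_i(\theta)=(1-|\theta-b_i|/\ell)_+$.

### 6.2. The model

For frequencies $N_n$ to be chosen shortly, define
$$s_n(\theta)=1-4\operatorname{dist}(N_n\theta_1,\mathbb Z)\in[-1,1],\qquad n\ge1.$$
Write $n=(2e+1)2^t$. If program $e$ has placed $e$ in $E_v$ within $t$ steps, let $r_n$ be the constant $v$. Otherwise let $r_n=s_{2n}$.

The outcomes are $0,1,\dots,K$ and the triples $(i,n,k)\in C\times\{1,2,\dots\}\times\{-1,+1\}$. Their probabilities are
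$$
\begin{aligned}
p(\theta,i)&=(1-\gamma)\chi_i(\theta)+\tfrac\gamma4\{w_i(\theta)+\zeta\},\qquad 1\le i\le K,\\
p(\theta,(i,n,k))&=\frac\lambda{n^2}\Big[\chi_i(\theta)\{1+\tfrac k4s_n(\theta)\}+\kappa\chi_{\sigma(i)}(\theta)\{1-kr_n(\theta)\}+\zeta\Big],
\end{aligned} \tag{7}
$$
and outcome $0$ receives the remainder.

The first line sums to at most $1-\gamma/2$. The second sums to at most $12\lambda=\gamma/4$, and its oscillating terms cancel over $k$. Hence $p(\theta,0)\ge\gamma/4$, and this probability involves no $s_n$. The log density is bounded with respect to the measure that gives mass $n^{-2}$ to each triple and mass $1$ to every other outcome.

For $y\in[-1,1]^{\mathbb N}$, let $p(\theta,x;y)$ be the same expressions with $y_n$ in place of $s_n(\theta)$. There is an integer $\Lambda$, not depending on the frequencies or on which $r_n$ are constant, such that
$$\sum_x|p(\theta,x;y)-p(\theta',x;y')|\le\Lambda\big(|\theta-\theta'|+\|y-y'\|_\infty\big). \tag{8}$$
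Put $N_0=1$. Using the effective modulus, compute $N_n\ge1/\ell$ as a multiple of $16N_{n-1}$ satisfying
$$\omega_\Theta(1/N_n)+\frac{5\Lambda N_{n-1}}{N_n}<\frac{\lambda\underline m\Delta}{512n^2}. \tag{9}$$
The resulting model is computable, since each $r_n$ is determined by a finite computation.

## 7. Finding matching priors by iteration

On a finite grid $S$, consider the update
$$\pi_{t+1}(\theta)\ \propto\ \pi_t(\theta)+\xi_t\max\{0,z_{\pi_t}(\theta)\},\qquad\theta\in S. \tag{10}$$
Following Müller and Norets, DRS use $\xi_t=1$, and they start from the uniform prior. We allow arbitrary step sizes, so the failure below cannot be repaired by damping.

**Theorem 4.** *Use the rule (3) and assume (4). There are $L,\varepsilon_0>0$ and a six-outcome model on $\Theta=[0,L]\cup[1-L,1]$, with smooth positive probabilities, that has the following property. Let $S$ consist of the midpoints of $N$ equal subintervals of each component, and let $\pi_0$ be uniform on $S$. For all sufficiently large $N$, all step sizes $\xi_t\ge0$ and all $t\ge0$,*
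$$\max_{\theta\in S}z_{\pi_t}(\theta)\ge\varepsilon_0.$$

The iterates are pushed around and away from the matching priors. This mechanism goes back to Scarf's (1960) unstable economies. Berger and Hofbauer (2006) study it for the continuous-time analogue of (10) in games.

## 8. Discussion

Continuity guarantees that matching priors exist, but for the nontrivial rules of Theorem 1 it does not guarantee a computable one. Positive results on exact computation must therefore restrict the model or leave this class of rules. Theorem 3 shows that smoothness and a finite sample space are not sufficient restrictions.

Our results do not cover discontinuous regions, or regions that use the prior other than through the posterior. The latter include the approximate highest-posterior-density regions of DRS. We make no claim about the running time needed for approximate matching. Finally, Theorem 4 uses a disconnected parameter space, and it leaves open whether (10) converges in the binomial models studied by DRS.

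## References

- Ackerman, N. L., Freer, C. E. and Roy, D. M. (2019). On the computability of conditional probability. *J. ACM* 66.
- Baigger, G. (1985). Die Nichtkonstruktivität des Brouwerschen Fixpunktsatzes. *Arch. Math. Logik Grundlag.* 25.
- Berger, U. and Hofbauer, J. (2006). Irrational behavior in the Brown–von Neumann–Nash dynamics. *Games Econom. Behav.* 56.
- Chen, X., Paparas, D. and Yannakakis, M. (2013). The complexity of non-monotone markets. *STOC*; arXiv:1211.4918.
- Codenotti, B., Saberi, A., Varadarajan, K. and Ye, Y. (2006). Leontief economies encode nonzero sum two-player games. *SODA*.
- Datta, G. S. and Mukerjee, R. (2004). *Probability Matching Priors: Higher Order Asymptotics*. Springer.
- Duanmu, H., Roy, D. M. and Smith, A. (2020). Existence of matching priors on compact spaces. arXiv:2011.03655.
- Jockusch, C. G. and Soare, R. I. (1972). $\Pi^0_1$ classes and degrees of theories. *Trans. Amer. Math. Soc.* 173.
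- Müller, U. K. and Norets, A. (2016). Coverage inducing priors in nonstandard inference problems. *J. Amer. Statist. Assoc.* 111, 1233–1241.
- Orevkov, V. P. (1963). A constructive mapping of the square onto itself displacing every constructive point. *Soviet Math. Dokl.* 4.
- Richter, M. K. and Wong, K.-C. (1999). Non-computability of competitive equilibrium. *Econom. Theory* 14.
- Scarf, H. (1960). Some examples of global instability of the competitive equilibrium. *Internat. Econom. Rev.* 1.
- Soare, R. I. (2016). *Turing Computability*. Springer.
- Specker, E. (1959). Der Satz vom Maximum in der rekursiven Analysis. In *Constructivity in Mathematics*. North-Holland.
- Weihrauch, K. (2000). *Computable Analysis*. Springer.
- Welch, B. L. and Peers, H. W. (1963). On formulae for confidence points based on integrals of weighted likelihoods. *J. Roy. Statist. Soc. B* 25.

## 9. Guide to the proofs

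Section 10 proves Theorems 1 and 2. Its three lemmas show that some cycle of probes has substantial prior mass, that a sign on one probe affects coverage on the preceding probe, and that the prior must then copy this sign. Section 11 proves Theorems 3 and 4 and can be read independently.

## 10. Proofs deferred from Section 4

Fix a matching prior $\pi$ for (7). Write $m_i=\int\chi_i\,d\pi$ and, when $m_i>0$,
$$\langle g\rangle_i=m_i^{-1}\int g\chi_i\,d\pi.$$
Call $i\in C$ *heavy* if $m_j\ge\underline m$ for every $j$ on its cycle.

### 10.1. Mass on the probes

**Lemma 1.** *Some $i\in C$ has $m_i\ge\overline m$. Every $i\in C$ with $m_i\ge\overline m/(4K)$ is heavy.*

*Proof.* Let $u_i=\int w_i\,d\pi$. We first show that
$$u_i\ge2\zeta/\rho\quad\Longrightarrow\quad m_i>\gamma\rho u_i/8. \tag{11}$$
If the premise holds and the conclusion fails, then (7) gives
$$W(P^i_\pi,\delta_{a_i})\le\rho+\frac{4m_i}{\gamma u_i}+\frac\zeta{u_i}\le2\rho.$$
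Since $p(b_i,i)\ge1-\gamma$ and $|f|\le1$, inequality (5) yields $z_\pi(b_i)\ge(1-\gamma)A-\gamma>0$. This contradicts matching.

Now $u_{\sigma(i)}\ge m_i/(2K)$. By (6) and (11), $m_i\ge\underline m$ therefore implies $m_{\sigma(i)}\ge c_0m_i$.

Some index has $u_i\ge1/K$, and hence $m_i\ge c_0$. Its orbit reaches $C$ within $K-1$ steps, which proves the first claim. The second follows by going around the cycle, because $c_0^K\overline m/(4K)=\underline m$. ∎

### 10.2. Transmitting a sign

Define
$$G_{i,n}(\theta)=f(\theta,P_\pi^{(i,n,+1)})-f(\theta,P_\pi^{(i,n,-1)}).$$

**Lemma 2.** *Let $i$ be heavy and $j=\sigma(i)$. Then $|G_{i,n}|\le2\tau$ on $B_j$. If $v\in\{-1,+1\}$ and $v\langle r_n\rangle_j\ge1/2$, then $vG_{i,n}\ge\Delta$ on $B_i$.*

*Proof.* The posterior $\mu_k=P_\pi^{(i,n,k)}$ is a mixture of a distribution on $B_i$, a distribution on $B_j$, and $\pi$. The unnormalized weights are
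$$T_k=m_i(1+\tfrac k4\langle s_n\rangle_i),\qquad S_k=\kappa m_j(1-k\langle r_n\rangle_j),\qquad\zeta.$$
Since $T_k\ge3\underline m/4$ and $S_k+\zeta\le3\kappa$,
$$W(\mu_k,\delta_{b_i})\le\ell+4\kappa/\underline m\le5\kappa/\underline m.$$
Thus $|f(\theta,\mu_k)-A_i|\le\tau$ on $B_j$, which gives the first claim.

Apply (1) to $\mu_k$. On $B_i$, the function $f(\cdot,\mu_k)$ varies by at most $\omega(2\ell)$. Consequently there is an $F_k\in[A_i-\tau,A_i+\tau]$ such that, for $\theta\in B_i$,
$$\Big|f(\theta,\mu_k)+\frac{S_k}{T_k}F_k\Big|\le\omega(2\ell)+\frac\zeta{T_k}\le\frac\Delta2.$$
If $v\langle r_n\rangle_j\ge1/2$, then
$$\frac{S_v}{T_v}\le\frac23\,\frac{\kappa m_j}{m_i},\qquad \frac{S_{-v}}{T_{-v}}\ge\frac65\,\frac{\kappa m_j}{m_i}.$$
Using $\tau\le A/56$ and $m_j/m_i\ge\underline m$, we obtain
$$vG_{i,n}(\theta)\ge\frac{\kappa m_j}{m_i}\Big\{\frac65(A_i-\tau)-\frac23(A_i+\tau)\Big\}-\Delta\ge\frac{\kappa\underline mA}2-\Delta=\Delta.\qquad∎$$

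### 10.3. Copying a sign

**Lemma 3.** *If $i$ is heavy and $v\langle r_n\rangle_{\sigma(i)}\ge1/2$, then $v\langle s_n\rangle_i\ge1/2$.*

*Proof.* Suppose that a support point $\theta$ of $\pi$ has $\chi_i(\theta)\ge\underline m/8$ and $vs_n(\theta)\le3/4$. We find a nearby point that is undercovered.

Since $16N_n$ divides $N_{n+1}$, we can add a multiple of $1/N_{n+1}$ lying in $[0,1/N_n]$ to the first coordinate of $\theta$ and obtain a point $\theta'$ with $vs_n(\theta')\ge7/8$. This point lies in $\Theta$, because $1/N_n\le\ell$. The move leaves $s_{n'}$ unchanged for $n'>n$, and changes it by at most $4N_{n-1}/N_n$ for $n'<n$.

Consider the affine function
$$\Phi(y)=\sum_xp(\theta,x;y)\,f(\theta,P^x_\pi).$$
At $y=(s_1(\theta),s_2(\theta),\dots)$ it equals $z_\pi(\theta)$, which is zero by (2). Let $i'$ be the predecessor of $i$ on its cycle. By (7), the coefficient of $y_n$ in $\Phi$ is
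$$\Gamma=\frac{\lambda\chi_i(\theta)}{n^2}\Big\{\frac14G_{i,n}(\theta)-4\kappa\,G_{i',n/2}(\theta)\Big\},$$
where the second term is present only if $n$ is even and $r_{n/2}=s_n$. Lemma 2, applied to $i$ and to $i'$, gives
$$v\Gamma\ge\frac{\lambda\underline m}{8n^2}\Big(\frac\Delta4-8\kappa\tau\Big)=\frac{\lambda\underline m\Delta}{64n^2}.$$

Let $y'$ be obtained from $y$ by replacing its $n$th coordinate with $s_n(\theta')$. Then $\Phi(y')\ge\lambda\underline m\Delta/(512n^2)$. By (8) and (9),
$$z_\pi(\theta')\ge\Phi(y')-\omega_\Theta(1/N_n)-5\Lambda N_{n-1}/N_n>0,$$
a contradiction.

Thus $vs_n>3/4$ at all support points with $\chi_i\ge\underline m/8$. The other points contribute at most $\underline m/8$ to $m_i$. Hence
$$v\int s_n\chi_i\,d\pi\ge\frac34\Big(m_i-\frac{\underline m}8\Big)-\frac{\underline m}8\ge\frac{m_i}2.\qquad∎$$

### 10.4. Proof of Theorem 1

Let $e\in E_v$, and let $t_0$ be the first $t$ for which $r_{(2e+1)2^t}$ is constant. For $n=(2e+1)2^{t_0}$, the hypothesis of Lemma 3 holds at every heavy index. Earlier members of this chain have $r_n=s_{2n}$, and $\sigma$ permutes the heavy indices. Downward induction on $t$, together with Lemma 2, therefore gives
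$$v\langle s_{2e+1}\rangle_i\ge\frac12,\qquad vG_{i,2e+1}(b_i)\ge\Delta\qquad\text{for every heavy }i. \tag{12}$$

Put $H_e=s_{2e+1}\sum_{i\in C}\chi_i$. By Lemma 1, one heavy index has mass at least $\overline m$, while the indices in $C$ that are not heavy have total mass at most $\overline m/4$. Thus
$$v\int H_e\,d\pi\ge\overline m/4\qquad\text{for }e\in E_v. \tag{13}$$
An oracle that computes $\pi$ yields rational approximations to these integrals with error below $\overline m/8$. The set of $e$ whose approximation is positive is a separator. This proves part 1.

For part 2, take $c\le\Delta/3$ and fix a heavy $i$. Evaluate the approximating function at $b_i$ and the two outcomes $(i,2e+1,\pm1)$. By (12), for $e\in E_v$ the difference has sign $v$ and magnitude at least $\Delta/3$. Approximating it within $\Delta/6$ again gives a separator.

For the final assertion, define the $e$th model by letting program $e$ control the chain $1,2,4,\dots$, and setting $r_n=s_{2n}$ elsewhere. The frequencies are unchanged. If $e\in E_v$, the proof of (13) gives $v\int H_0\,d\pi\ge\overline m/4$ for each matching prior of this model. Decrease $c$ so that $c\operatorname{Lip}(H_0)\le\overline m/8$. An algorithm returning priors within distance $c$ would then compute a separator, which is impossible. ∎

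### 10.5. Proof of Theorem 2

The maximum of a computable function over $\Theta$ is computable. We can therefore find finite subsets of $X$ whose complements have uniformly small probability. Posteriors are computable because $p>0$. It follows that $V(\pi)=\max_\theta z_\pi(\theta)$ is computable.

We have $V\ge0$, and $V$ has a zero by the existence theorem of DRS. A search through the finitely supported rational priors will thus find one with a certified bound $V<\varepsilon$.

For the second claim, choose computable finite $2^{-n}$-nets $\mathcal N_n$ of $\mathcal M(\Theta)$. Consider the sequences $\pi_n\in\mathcal N_n$ that satisfy $W(\pi_n,\pi_{n+1})\le2^{1-n}$ and whose limit is a zero of $V$. They form a nonempty effectively closed subset of $\prod_n\mathcal N_n$. An oracle of PA degree computes one such sequence, and hence its limit. ∎

## 11. Proofs deferred from Sections 5 and 7

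Throughout this section, $\varphi$ is the rule (3) on $[0,1]$ and (4) holds. Put $\alpha'=\alpha-\bar t\in[3\alpha/4,\alpha]$.

### 11.1. The edge of a perturbed ball

For $\mu$ with mean $M$, define the *depth*
$$D(\theta)=\beta\big(\max\{M,1-M\}-|\theta-M|\big)\ \ge\ \beta\min\{\theta,1-\theta\}.$$
It vanishes at an endpoint of $[0,1]$, and $\varphi(\cdot,\mu)$ is a nonincreasing function of it.

**Lemma 4.** *Suppose that $\varphi_{\max}=\max_\theta\varphi(\theta,\mu)\le3/5$. Then $\varphi\ge\bar t$, with equality where $D\ge1$. Where $D\le3\alpha/4$, we have $\varphi=\varphi_{\max}-D$.*

*Proof.* Write the clipped term in (3) as $\operatorname{clip}(v_t-D)$, and let $J(v)=\int\operatorname{clip}(v-D)\,d\mu$. Since $J(v_t)=\alpha-t$, we have $v_t\ge v_\delta$ for $t\le\delta$.

Evaluating (3) at depth zero gives $v_\delta\le3/5$. As $J(v_\delta)\ge3\alpha/4$, it follows that $v_\delta\ge3\alpha/4$ and $\mu(D<v_\delta)\ge5\alpha/4$. Therefore
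$$J(v_\delta+1/5)\ge\alpha-\delta+\alpha/4\ge\alpha,$$
so every $v_t$ lies in $[3\alpha/4,4/5]$.

The truncation at $1$ in (3) is inactive, so (1) gives $R=\bar t$. Hence $\varphi=\bar t+\int(v_t-D)_+h(t)\,dt$, which implies the claims. ∎

### 11.2. Proof of Theorem 3

Let $L=\alpha/(4\beta)$. Embed the separators in a rational subinterval of $[0,L]$ by the middle-thirds coding, and call the resulting nonempty closed set $Z$. Every point of $Z$ computes a separator.

The complement of $Z$ is the union of a computable sequence of open intervals. Following Specker's idea, sum smooth bumps on these intervals with rapidly decreasing heights. This gives a computable $C^\infty$ function $\psi:[0,1]\to[0,1/10]$ that vanishes exactly on $Z$.

Choose a computable smooth $g$ with $g(\theta)=\theta$ on $[0,L]$ and $0\le g(\theta)\le\min\{\theta,6L/5\}$. On $I=[0,1/\beta]$, define
$$\frac1{u(\theta)}=\frac{29}{10}-\frac{\beta g(\theta)}{\alpha'}+\psi(\theta)\in\Big[\frac52,3\Big].$$
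Extend $u$ smoothly and computably to $[0,1]$, with values in $[1/3,2/3]$ and $u(1-\theta)=1-u(\theta)$. The function
$$U(\theta)=\beta\theta+\frac{\alpha'}{u(\theta)}=\frac{29}{10}\alpha'+\beta\{\theta-g(\theta)\}+\alpha'\psi(\theta)$$
attains its minimum over $I$ exactly on $Z$.

Let $\pi$ be matching. Write $\varphi_x$, $M_x$ and $D_x$ for the rejection probability, posterior mean and depth after observing $x\in\{0,1\}$. Each outcome has probability at least $1/3$, so $\varphi_x\le3\alpha\le3/5$ and Lemma 4 applies. We have
$$z_\pi=u(\varphi_1-\bar t)+(1-u)(\varphi_0-\bar t)-\alpha'. \tag{14}$$
This equals $-\alpha'$ on $[1/\beta,1-1/\beta]$. By (2), $\pi$ is supported on $I\cup(1-I)$. By reflection, we may assume that $\pi(I)\ge1/2$.

Outcome $0$ has probability at least $3/5$ on $I$ and at most $2/5$ on $1-I$. Hence $M_0\le2/5+1/\beta$, and $D_0\ge\beta/5-2\ge1$ on $I$. Thus $\varphi_0=\bar t$ on $I$.

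Let $\theta\in I$ be a support point. By (2) and (14),
$$\varphi_1(\theta)-\bar t=\alpha'/u(\theta)\ge5\alpha'/2.$$
Matching and (14) also give $\max\varphi_1-\bar t\le3\alpha'$. Lemma 4 therefore implies $D_1(\theta)\le\alpha/2$.

This forces $|\theta-M_1|>1/\beta$, so $M_1$ lies to the right of $I$, and $D_1$ increases with slope $\beta$ on $I$. For $\theta'\in Z$, it follows that $D_1(\theta')\le\alpha/2+\beta L=3\alpha/4$. Matching at $\theta'$ and Lemma 4 now give
$$\frac{\alpha'}{u(\theta')}\ge\varphi_1(\theta')-\bar t=\frac{\alpha'}{u(\theta)}+\beta(\theta-\theta').$$
Thus $U(\theta)\le U(\theta')$, and so $\theta\in Z$.

An oracle that computes $\pi$ can enumerate the rational open intervals of positive mass. By choosing such intervals below $1/2$, with nested closures and lengths tending to zero, it computes a support point in $I$. This point lies in $Z$, so the oracle has PA degree. ∎

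### 11.3. Proof of Theorem 4

First let $\mu=q\delta_0+(1-q)\delta_1$ with $q\in[1/4,2/5]$. Then $D(0)=0$ and $D(1)\ge3$, and (3) gives
$$\varphi(0,\mu)=\bar t+\alpha'/q,\qquad\varphi(1,\mu)=\bar t. \tag{15}$$

*The model.* Let $g:[0,L]\to\mathbb R^2$ traverse the unit circle once at constant speed, and set $g(1-\theta)=g(\theta)$. Put $b=(1/10,0)$, and let $F(y)$ be the rotation of $y+b$ through $45^\circ$. Let $e_1,e_2,e_3$ be unit vectors at mutual angles of $120^\circ$.

An outcome consists of a component of $\Theta$ and an index $k\in\{1,2,3\}$. For a small $\varepsilon>0$, its probability is
$$\tfrac29\{1+\varepsilon(g(\theta)+F(g(\theta)))\cdot e_k\}$$
if the component contains $\theta$, and $\tfrac19\{1+\varepsilon\,g(\theta)\cdot e_k\}$ otherwise.

*Its coverage.* Let $\pi$ be symmetric about $1/2$, and put $m=\int g\,d\pi$. After an outcome with index $k$, the component that was not reported has posterior mass $q_k$, where
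$$\frac1{q_k}=3+\frac{2\varepsilon F(m)\cdot e_k}{1+\varepsilon m\cdot e_k}.$$
By (15), uniform continuity of the rule, and $\sum_ke_k=0$,
$$z_\pi(\theta)=\frac{2\alpha'\varepsilon^2}9\sum_k\frac{(F(m)\cdot e_k)\,((g(\theta)-m)\cdot e_k)}{1+\varepsilon m\cdot e_k}+o(1)$$
as $L\to0$, uniformly in $\theta$ and symmetric $\pi$. Also, $\sum_k(y\cdot e_k)(y'\cdot e_k)=\frac32\,y\cdot y'$. Given any $\tau'>0$, we can thus choose $\varepsilon$ and then $L$ so that
$$\Big|\frac{3z_\pi(\theta)}{\alpha'\varepsilon^2}-(g(\theta)-m)\cdot F(m)\Big|\le\tau'. \tag{16}$$

*An invariant set.* We show that the iterates remain symmetric and satisfy $\|m+b\|_2\ge1/10$. This holds initially, since $m=0$. Symmetry is preserved by (10).

Suppose that the bound holds for $\pi=\pi_t$. Let $y$ and $v$ be the unit vectors in the directions of $m+b$ and $F(m)$. Then $y\cdot v=1/\sqrt2$ and
$$s:=m\cdot v=\|m+b\|_2/\sqrt2-b\cdot v\in[-1/10,9/10].$$
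By (16), $z_\pi$ is a constant, of size at least $\alpha'\varepsilon^2/30$, times a function within $10\tau'$ of $g\cdot v-s$. For small $\tau'$ and large $N$, this yields
$$\max_Sz_\pi\ge\alpha'\varepsilon^2/600=:\varepsilon_0.$$

Let $\nu$ be the distribution on $S$ proportional to $(z_\pi)_+$. As $\tau'\to0$ and $N\to\infty$, the mean $\int g\,d\nu$ approaches $a(s)v$, uniformly in $v$ and $s\in[-1/10,9/10]$. Here
$$a(s)=\frac{\int\cos x\,(\cos x-s)_+\,dx}{\int(\cos x-s)_+\,dx},$$
with integrals over one period. Increasing $s$ reweights toward larger values of $\cos x$, so $a(s)\ge a(-1)=1/2$.

Since $1/(2\sqrt2)-1/10>1/10$, we may fix $\tau'$ so that, for all large $N$,
$$\Big(\int g\,d\nu+b\Big)\cdot y\ge\frac1{10}.$$
The same inequality holds with $\pi_t$ in place of $\nu$. Whatever the step size, $\pi_{t+1}$ is a convex combination of $\pi_t$ and $\nu$, so it holds for $\pi_{t+1}$ as well. This completes the induction. ∎
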